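# Finite-Size Duality of Simulated Tempering and Wang–Landau Sampling for Scalar and Planar Lee–Yang Ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite switch simulated tempering (ISST), with the reciprocal partition function as temperature weights, is expected to be equivalent to Wang–Landau sampling when the entropy is concave. The argument for this neglects factors $e^{o(N)}$ in the system size $N$, and these can hide a first-order transition. We prove the equivalence up to polynomial factors for ferromagnets on arbitrary graphs, critical points included. We assume bounded spins with one or two components whose single-spin law has the Lee–Yang property, a bounded total interaction per site, and a fixed bounded range of reciprocal temperatures. The Ising and XY models are examples. For these systems the microcanonical entropy is within $O(\log N)$ of a concave function on the corresponding band of energies. With exact weights, ISST is therefore within a polynomial factor of Wang–Landau sampling in relaxation time. In asymptotic variance, it is within a polynomial factor of every energy-dependent thermostat with the same temperature range. Both comparisons are for Metropolis or overdamped Langevin dynamics. We also obtain a polynomial-time approximation scheme for counting the cuts of a regular graph that contain at most a fixed positive fraction of its edges. The proof turns the Lee–Yang zeros of a single spin into a dimer model, in which two replicas can exchange energy in small steps.

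## 1. Introduction

A standard way to accelerate the sampling of a Gibbs distribution is to replace it by a broader one, under which the system travels between low and high energies. Simulated tempering (ST) does this by mixing canonical distributions at different temperatures [2]. The multicanonical and Wang–Landau methods instead weight each energy by the inverse of its density of states [3, 4]. The second construction gives a flat energy histogram by design. The first may miss a range of energies altogether, however the temperatures are weighted.

In this paper we ask when this cannot happen. Let $V$ be the energy of $N$ spins with reference law $P_0$. Write $Z(\beta)=\int e^{-\beta V}dP_0$ and $dP_\beta=Z(\beta)^{-1}e^{-\beta V}dP_0$. Martinsson, Lu, Leimkuhler and Vanden-Eijnden [1] recommend running ST in the infinite switch limit, with a continuum of temperatures and weights $1/Z(\beta)$ (see also [5, 6]). The stationary density with respect to $P_0$ is then

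$$
\bar\rho=\frac1{\beta_{\max}-\beta_{\min}}\int_{\beta_{\min}}^{\beta_{\max}}\frac{e^{-\beta V}}{Z(\beta)}\,d\beta . \tag{1}
$$

They argue by Laplace's method that (1) flattens the energy histogram if the entropy is concave, so that ISST is dual to Wang–Landau sampling. They note that concavity holds for a Curie–Weiss magnet.

This criterion leaves two difficulties. First, it is only accurate to factors $e^{o(N)}$. The limiting entropy of a short-range lattice model is always concave. Yet for the many-state Potts model on a $d$-dimensional torus of side $L$, the energies between the two coexisting phases have probability at most $e^{-cL^{d-1}}$ [7, 8]. What tempering needs is concavity at finite $N$, to within $O(\log N)$. Second, on general graphs even the limiting entropy may fail to be concave [9], and tempering can then be exponentially slow [10]. Away from solvable cases it is not clear how to tell.

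We resolve both difficulties for ferromagnets, using a condition on a single spin. The spins are bounded, have one or two components, and have the Lee–Yang property. The total interaction per site is bounded and the temperature range is fixed. The graph is arbitrary. Specifically:

- The canonical energy histogram has no deep valley. Between two peaks of polynomial weight, every bin has polynomial weight (Theorem 1). Hence the entropy is concave to within $O(\log N)$ on the band of energies covered by the temperature range (Theorem 2).

- The density (1) agrees with the exact Wang–Landau density up to a polynomial factor. Up to such a factor, it also dominates every ensemble obtained by making the temperature a function of the energy within the same range (Theorem 3). For reversible dynamics this gives the comparisons of relaxation times and variances (Corollary 4).

- For the zero-field Ising model, the integrated density of states can be approximated in polynomial time at any fixed energy density above the ground state (Corollary 10).

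Several earlier results are close to these. Local limit theorems compare the ensembles to polynomial accuracy where a central limit theorem is available [11], which is generally not the case at a critical point. Tempering has been analyzed directly for the mean-field Ising model [12]. Continuity of the phase transition is known for Ising and $\varphi^4$ models on large classes of infinite transitive graphs [13–16]. These are statements about infinite volume, whereas ours hold on every finite graph. For Ising spins, the algorithms of [17, 18] are rapid at every temperature, and their analysis, like ours, uses the encoding argument of Jerrum and Sinclair [19]. We are not aware of an earlier statement of Theorems 1–3, even for Ising spins.

The paper proceeds as follows. In Sec. 2 we state the barrier estimate and derive the duality from it. In Sec. 3 we construct the dimer representation and prove the estimate for wide energy windows. In Sec. 4 we pass to bins of fixed width. Examples are given in Sec. 5, and concluding remarks in Sec. 6.

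## 2. Foundations of the Finite-Size Duality

### 2.1. Lee–Yang Ferromagnets

Fix $\nu\in\{1,2\}$ and an $O(\nu)$-invariant probability measure $\mu\ne\delta_0$ on the closed unit ball of $\mathbb R^\nu$. We assume the *Lee–Yang property*: all zeros of

$$
\varphi(z)=\int e^{z s^1}\mu(ds)
$$

are purely imaginary, where $s^1$ is the first component of $s$. Examples are Ising spins ($\varphi=\cosh z$) and uniform spins on $[-1,1]$ ($\varphi=\sinh z/z$). Further examples are the scalar spins $\cos\theta$ of [1] and the XY spins $(\cos\theta,\sin\theta)$, with $\theta$ uniform. For both of these, $\varphi$ is the Bessel function $I_0$.

A *Lee–Yang ferromagnet* consists of $N\ge2$ spins with $P_0=\mu^{\otimes N}$ and energy $V=-Q$, where

$$
Q(s)=\sum_{i<j}J_{ij}\,s_i\cdot s_j+\sum_i b_i s_i^1,\qquad J_{ij}\ge0,\quad b_i\ge0,\quad b_i+\sum_jJ_{ij}\le1 . \tag{2}
$$

Here $J$ is symmetric with zero diagonal. The last condition fixes the unit of energy. It implies that $|V|\le N$ and that changing one spin changes $V$ by at most 2. We therefore use energy bins of width 2.

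Throughout, $0\le\beta_{\min}<\beta_{\max}=B<\infty$ are fixed. The positive constants $C,c$ depend only on $\mu,\beta_{\min},\beta_{\max}$ and may change from line to line. They never depend on $N$, $J$ or $b$.

We will use the following consequence of Markov's inequality, applied to $N\pm X$. If $|X|\le N$, then

$$
P(X\le \mathbb EX+1)\ge\frac1{3N},\qquad P(X\ge \mathbb EX-1)\ge\frac1{3N}. \tag{3}
$$

### 2.2. Absence of Barriers in the Energy

The main estimate is the following. Its proof occupies Secs. 3 and 4.

**Theorem 1.** *For every Lee–Yang ferromagnet, every $\beta\in[0,B]$ and every $E\in\mathbb R$,*

$$
P_\beta(|V-E|\le1)\ \ge\ \Big(\frac pN\Big)^{C},\qquad\text{where}\quad p=\min\{P_\beta(V\le E),\,P_\beta(V\ge E)\}.
$$

Define the microcanonical entropy and its canonical counterpart by

$$
S(E)=\log P_0(|V-E|\le1),\qquad S_+(E)=\min_{\beta_{\min}\le\beta\le\beta_{\max}}\big(\beta E+\log Z(\beta)\big).
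$$

Let $U(\beta)=\int V\,dP_\beta$, which is continuous and nonincreasing. The temperature range corresponds to the band $\mathcal I=[U(\beta_{\max}),U(\beta_{\min})]$.

The function $S_+$ is concave. Since $\log Z$ is convex, the minimum defining $S_+(U(\beta))$ is attained at $\beta$. Below the band $S_+$ is linear with slope $\beta_{\max}$, and above it $S_+$ is linear with slope $\beta_{\min}$.

**Theorem 2.** *For every Lee–Yang ferromagnet and every $E\in\mathcal I$,*

$$
S_+(E)-C\log N\le S(E)\le S_+(E)+B .
$$

*Proof.* Write $E=U(\beta)$ with $\beta\in[\beta_{\min},\beta_{\max}]$, and let $w=P_\beta(|V-E|\le1)$. Then $w$ is within a factor $e^B$ of $e^{S(E)-S_+(E)}$. The upper bound follows from $w\le1$. By (3), either $w\ge1/(6N)$, or the number $p$ of Theorem 1 is at least $1/(6N)$. In both cases $w\ge N^{-C}$. ∎

In particular, for $E=U(\beta)$, the microcanonical law $P_0(\,\cdot\mid |V-E|\le1)$ has density at most $N^C$ with respect to $P_\beta$.

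### 2.3. Optimality of the Temperature Weights

Let $S_{\rm WL}$ equal $S$ on $\mathcal I$. Continue it linearly, with slope $\beta_{\max}$ below the band and slope $\beta_{\min}$ above it. The Wang–Landau ensemble with exact weights has probability density $\rho_{\rm WL}\propto e^{-S_{\rm WL}(V)}$.

We call a probability density $\rho=e^{-\Phi(V)}$ *admissible* if $\Phi$ is Lipschitz and $\beta_{\min}\le\Phi'\le\beta_{\max}$ almost everywhere. These are the ensembles obtained by running at a reciprocal temperature $\Phi'(V)$ that depends arbitrarily on the energy. They include all tempering mixtures on the given range. For those $\Phi$ is concave, but we do not require this.

**Theorem 3.** *For every Lee–Yang ferromagnet, the ISST density (1) has the following properties.*

*(a) It gives probability at least $N^{-C}$ to the bin $\{|V-E|\le1\}$, for every $E\in\mathcal I$.*

*(b) $N^{-C}\le\bar\rho/\rho_{\rm WL}\le N^C$ everywhere.*

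*(c) Every admissible $\rho$ satisfies $\rho\le N^C\bar\rho$ everywhere.*

*Proof.* The derivative of $\beta V+\log Z(\beta)$ in $\beta$ is bounded in absolute value by $2N$. Restricting the integral (1) to an interval of length $c/N$ containing the minimizer gives the first inequality in

$$
\frac cN\,e^{-S_+(V)}\le\bar\rho\le e^{-S_+(V)}, \tag{4}
$$

and the second is immediate. Since $S_+$ is $B$-Lipschitz, (a) follows from (4) and Theorem 2.

The functions $S_{\rm WL}$ and $S_+$ have the same slopes outside $\mathcal I$. Theorem 2 therefore gives $|S_{\rm WL}-S_+|\le C\log N$ on all of $\mathbb R$. Together with (4), this proves (b).

For (c), integrate $\rho$ over the bin at $E\in\mathcal I$. This gives $e^{S(E)-\Phi(E)-B}\le1$, so $\Phi\ge S_+-C\log N$ on $\mathcal I$. The bounds on $\Phi'$ extend this inequality to $\mathbb R$, and (4) finishes the proof. ∎

To compare dynamics, fix a proposal kernel $R$ that is reversible for $P_0$. The continuous-time Metropolis dynamics for a density $\rho$ has Dirichlet form

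$$
\mathcal E_\rho(f)=\tfrac12\iint\min\{\rho(s),\rho(s')\}\,(f(s)-f(s'))^2\,R(s,ds')\,P_0(ds).
$$

For spins parametrized by uniform angles we may instead use overdamped Langevin dynamics in the angles, for which $\mathcal E_\rho(f)=\int|\nabla f|^2\rho\,dP_0$.

In either case, the relaxation time is $\sup_f{\rm Var}_\rho(f)/\mathcal E_\rho(f)$. Suppose the canonical average of a bounded observable $A$ is estimated from the trajectory by self-normalized reweighting. The asymptotic variance of this estimator is [20]

$$
\sigma_\rho^2(A,\beta)=2\sup_f\big\{2\,{\rm Cov}_{P_\beta}(A,f)-\mathcal E_\rho(f)\big\}. \tag{5}
$$

**Corollary 4.** *For every Lee–Yang ferromagnet and either dynamics, the relaxation times for $\bar\rho$ and $\rho_{\rm WL}$ agree within a factor $N^C$. Moreover,*

$$
\sigma^2_{\bar\rho}(A,\beta)\le N^C\sigma^2_\rho(A,\beta)
$$

*for all bounded $A$ and all $\beta\in[\beta_{\min},\beta_{\max}]$, whenever $\rho$ is admissible or equals $\rho_{\rm WL}$.*

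*Proof.* Both $\mathcal E_\rho(f)$ and ${\rm Var}_\rho(f)=\inf_a\int(f-a)^2\rho\,dP_0$ are monotone and homogeneous of degree one in $\rho$. The first claim thus follows from Theorem 3(b). For the second, insert $\mathcal E_{\bar\rho}\ge N^{-C}\mathcal E_\rho$ in (5) and rescale $f$. ∎

## 3. A Dimer Representation

### 3.1. From Lee–Yang Zeros to Dimers

We first remove the field. Add a site $0$ whose spin is uniform on the unit sphere of $\mathbb R^\nu$, and put $J_{0i}=J_{i0}=b_i$. This spin also has the Lee–Yang property. By $O(\nu)$-invariance, $\sum_{0\le i<j}J_{ij}s_i\cdot s_j$ has the same law as $Q$ under the product measure. In this section $Q$ denotes this sum, and $\langle\cdot\rangle_0$ denotes the product expectation. Note that $\sum_{i,j\ge0}J_{ij}\le2N$.

The Laplace transform $\varphi_i$ of spin $i$ is an entire function of $z^2$ of order at most $1/2$. Hadamard's theorem gives

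$$
\varphi_i(z)=\prod_{\alpha}(1+a_{i\alpha}z^2),\qquad a_{i\alpha}>0,\qquad\sum_\alpha a_{i\alpha}<\infty .
$$

This factorization is a classical tool in Lee–Yang theory [21, 22], and the kinship of that theory with dimers goes back to [23]. We use the factorization to build a graph.

Let $e_n$ be the elementary symmetric functions of $(a_{i\alpha})_\alpha$. Comparing Taylor coefficients gives

$$
\langle (s_i^1)^{2n}\rangle_0=(2n)!\,e_n, \tag{6}
$$

and the odd moments vanish. If $\nu=2$, put $\xi_i^\pm=(s_i^1\pm \mathrm i s_i^2)/2$. Then $s_i^1=\xi_i^++\xi_i^-$ and $s_i\cdot s_j=2(\xi_i^+\xi_j^-+\xi_i^-\xi_j^+)$. Rotation invariance and (6) give

$$
\langle(\xi_i^+)^n(\xi_i^-)^{n'}\rangle_0=\delta_{nn'}\,n!^2\,e_n . \tag{7}
$$

The *nodes* of the graph are the triples $u=(i,\alpha,\pm)$. We say that $u$ is at site $i$, and set $\lambda_u=\sqrt{a_{i\alpha}}$. There are two kinds of edges:

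- A *twin edge*, of weight 1, joins $(i,\alpha,+)$ to $(i,\alpha,-)$.
- A *bond*, of weight $\nu\beta J_{ij}\lambda_u\lambda_v$, joins nodes $u,v$ at distinct sites $i,j$. If $\nu=2$, we require $u$ and $v$ to have opposite signs.

A *cover* is a perfect matching with finitely many bonds. Its weight is the product of its edge weights. A *punctured cover* is a matching with finitely many bonds that misses exactly two nodes, together with an ordering $(u,u')$ of these two *holes*. Its weight includes the additional factor $\lambda_u\lambda_{u'}$.

**Lemma 5.** *The total weight of the covers with $k$ bonds is*

$$
z_k:=\frac{\langle(\beta Q)^k\rangle_0}{k!}.
$$

*The total weight of the punctured covers with $k$ bonds, first hole at site $i$ and second hole at site $i'$ is*

$$
W_k(i,i'):=\frac{\langle s_i^1s_{i'}^1(\beta Q)^k\rangle_0}{k!}.
$$

*Proof.* Consider a monomial in the $s_i$ if $\nu=1$, or in the $\xi_i^\pm$ if $\nu=2$. Assign its factors injectively to nodes at their own sites, respecting signs if $\nu=2$, in such a way that the nodes used form a union of twin pairs. By (6) and (7), the expectation of the monomial is the sum of $\prod_{u\text{ used}}\lambda_u$ over all such assignments.

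Now expand $(\beta Q)^k$. An ordered choice of $k$ terms together with an assignment is the same as an ordered list of $k$ disjoint bonds whose endpoints form a union of twin pairs. Twin edges complete these bonds to a cover in exactly one way. Division by $k!$ removes the ordering. In the second formula, the two additional factors are assigned to the holes. ∎

All these weights are nonnegative. Hence, for $\beta\ge0$,

$$
z_k\ge0,\quad W_k\ge0,\quad Z(\beta)\ge1,\quad Z(-\beta)\le Z(\beta), \tag{8}
$$

and $Z(\beta)$ is nondecreasing in each coupling.

### 3.2. Exchange of Bonds Between Two Replicas

We now take one cover with few bonds and one with many, and transfer bonds between them. The method is the cycle unwinding of Jerrum and Sinclair [19]; see [24] for a general formulation. We cut cycles only at bonds, so that the resulting holes correspond to insertions of bounded spins.

**Lemma 6.** *For every $k\ge1$,*

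$$
\Big(\sum_{n\le k}z_n\Big)\Big(\sum_{n>k}z_n\Big)\le(4\beta N)^2\,Z(\beta)\,\max_{i,i'}\big(W_{k-1}(i,i')+W_k(i,i')\big).
$$

*Proof.* Fix an enumeration of all bonds and an orientation of each. Let $M$ be a cover with at most $k$ bonds, and $M'$ a cover with more than $k$ bonds. Their symmetric difference is a nonempty finite union of disjoint alternating cycles. Each cycle has length at least four. Since twin edges are disjoint, each cycle contains at least two bonds.

Order the cycles by their least bonds. Traverse each cycle from its least bond $e$, following the orientation of $e$. For each further bond $f$ of that cycle, define a *stage* by three operations on $(M,M')$:

1. Exchange between the two matchings all edges of the earlier cycles.
2. Exchange the edges of the current cycle lying strictly between $e$ and $f$.
3. Delete $e$ and $f$.

The result is a pair $(L,L')$ of matchings with two holes each. The matching that held $e$ misses its tail, and the other misses its head. The matching that held $f$ misses its head, and the other misses its tail. This remains true when $e$ and $f$ are adjacent, in which case their common node is a hole of both. In each matching we list the hole belonging to $e$ first.

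List the stages in the order of traversal, and follow the number of bonds of $L$. At the first stage it is at most $k$. From one stage to the next, only the two previously deleted bonds can enter $L$, so the number increases by at most 2. At the last stage, $L$ contains all bonds of $M'$ except possibly $e$ and $f$, so the number is at least $k-1$. Select the first stage at which it is at least $k-1$. At this stage $L$ has $k-1$ or $k$ bonds.

The selected pair $(L,L')$ determines $(M,M')$. Indeed, the first holes give $e$ and the second holes give $f$. Adding these to the multiset union of $L$ and $L'$ recovers the multiset union of $M$ and $M'$, and hence the cycles and their order. We can then undo the exchanges. Finally, each of $e,f$ is returned to the matching in which both of its endpoints are uncovered. This is unambiguous, because the remaining edges of the cycle fix the alternation.

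Let the holes of $L$ be at sites $i,i'$, and those of $L'$ at sites $j,j'$. Writing $w$ for weights, we have

$$
w(M)\,w(M')=(\nu\beta)^2J_{ij}J_{i'j'}\,w(L)\,w(L').
$$

Sum this identity over $(M,M')$. By injectivity and Lemma 5, the left side of the claim is at most

$$
(\nu\beta)^2\sum_{i,j,i',j'}J_{ij}J_{i'j'}\big(W_{k-1}(i,i')+W_k(i,i')\big)\,\langle s_j^1s_{j'}^1e^{\beta Q}\rangle_0 .
$$

The last factor is at most $Z(\beta)$, and $\nu\sum_{i,j}J_{ij}\le4N$. ∎

### 3.3. From Bond Counts to Energies

Formally, the number of bonds is Poisson with mean $\beta Q$. It should therefore measure $\sqrt{\beta Q}$ to bounded accuracy. Some care is needed because $Q$ can be negative. We write $x_+=\max(x,0)$.

**Proposition 7.** *There is a constant $C_1$ such that, for $\beta\in[0,B]$ and integers $r\ge1$ and $k\ge37r$,*

$$
P_\beta(\beta Q\le k)\,P_\beta(\beta Q\ge k+2)\le C_1N^3\Big[e^{-r}+e^{r}P_\beta\big(|\sqrt{\beta Q_+}-\sqrt k|\le3\sqrt r\big)\Big].
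$$

*Proof.* Put $x=\beta Q$. We first bound the left side of Lemma 6 from below. By (8) we may discard the odd terms, and the even terms have nonnegative integrands. If $x\ge0$ and $n$ is the largest even integer not exceeding $x$, Stirling's bound gives $x^n/n!\ge e^{x-3}/\sqrt{1+BN}$. If $x<0$, the term $n=0$ exceeds $e^x$. Consequently

$$
\sum_{n\le k}z_n\ge\frac{cZ(\beta)}{\sqrt N}P_\beta(x\le k),\qquad\sum_{n>k}z_n\ge\frac{cZ(\beta)}{\sqrt N}P_\beta(x\ge k+2). \tag{9}
$$

Next let $n\in\{k-1,k\}$, so that $n\ge36r$. All the quantities $W_{n+j}$ are nonnegative. Expanding $(1+x/n)^r$ therefore shows that

$$
W_n(i,i')\le\Big\langle s_i^1s_{i'}^1\frac{x^n}{n!}\Big(1+\frac xn\Big)^r\Big\rangle_0\le\Big\langle\frac{|x|^n}{n!}\Big|1+\frac xn\Big|^r\Big\rangle_0 . \tag{10}
$$

The inserted factor suppresses the region near $x=-n$. Let $\delta=|\sqrt{|x|}-\sqrt n|$ and $t=\delta/\sqrt r$. From $n!\ge(n/e)^n$ and $\log y\le2(\sqrt y-1)$ we get $|x|^n/n!\le e^{|x|-\delta^2}$. Since $\delta/\sqrt n\le t/6$, we also have

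$$
\Big|\frac{|x|}n-1\Big|\le\frac{2t+t^2}6\le\frac{1+2t^2}6 .
$$

It follows that $|1+x/n|\le e^{t^2-1}$ for $x<0$, and that $1+x/n\le e^{1+t^2/2}$ for $x\ge0$.

The last integrand in (10) is thus at most $e^{-x-r}$ for $x<0$, and at most $e^{x+r-\delta^2/2}$ for $x\ge0$. Using $Z(-\beta)\le Z(\beta)$, we obtain

$$
\frac{W_n(i,i')}{Z(\beta)}\le2e^{-r}+e^rP_\beta\big(x\ge0,\ \delta\le2\sqrt r\big).
$$

Since $|\sqrt n-\sqrt k|\le\sqrt r$, the claim follows from (9) and Lemma 6. ∎

## 4. From Wide Windows to Bins of Fixed Width

Proposition 7 finds probability near a level $Q=q$ only to within a distance of order $\sqrt{q\log N}$. To cover the remaining distance, we condition on part of the spins. This leaves a weakly coupled system whose energy has variance at least of order $q$.

### 4.1. Two Estimates for Conditioned Systems

Consider $n\le N$ spins with

$$
H(s)=\sum_{i<j}J_{ij}s_i\cdot s_j+\sum_ig_i\cdot s_i,\qquad J_{ij}\ge0,\quad g_i\in\mathbb R^\nu,\quad|g_i|+\sum_jJ_{ij}\le1. \tag{11}
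$$

The fields $g_i$ may point in any direction. Let $\pi_t\propto e^{tH}\mu^{\otimes n}$ for $t\in[0,B]$. Write $h_i=g_i+\sum_jJ_{ij}s_j$, so that $|h_i|\le1$. Given the other spins, $s_i$ has law proportional to $e^{th_i\cdot s}\mu(ds)$.

**Lemma 8.** *If $t\sum_jJ_{ij}\le1/2$ for all $i$, then for every $y$,*

$$
\pi_t(|H-y|\le1)\ge\frac1{3N}\,\pi_t(H\le y+1)\,\pi_t(H\ge y-1).
$$

*Proof.* Differentiating along the segment from $h$ to $h'$ shows that the conditional laws for these two fields differ in total variation by at most $t|h-h'|/2$. Changing $s_j$ thus changes the conditional law of $s_i$ by at most $tJ_{ij}$.

By path coupling [25], the heat-bath chain that updates a uniformly chosen spin contracts Hamming–Lipschitz constants by the factor $1-1/(2n)$. The chain is reversible, and every bounded function is Hamming–Lipschitz. By the spectral theorem, its gap is at least $1/(2N)$.

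Let $a=\pi_t(H<y-1)$ and $w=\pi_t(|H-y|\le1)$. A step changes $H$ by at most 2, so a step that leaves $\{H<y-1\}$ lands in the bin. Applying the gap to the indicator of $\{H<y-1\}$ gives $a(1-a)\le2Nw$. Hence $(a+w)(1-a)\le3Nw$. ∎

The next proof uses an exchangeable pair, as in Chatterjee's work on concentration [26].

**Lemma 9.** *For all $t\in[0,B]$, we have ${\rm Var}_{\pi_t}(H)\ge c\,\mathbb E_{\pi_t}H$.*

*Proof.* All expectations are under $\pi_t$. Let $m(h)$ be the conditional mean of a spin in the field $h$. Then $m(0)=0$, and $m$ is $B$-Lipschitz because its Jacobian is $t$ times a covariance matrix. Put $G=\sum_i\mathbb E|h_i|^2$.

The matrix $J$ has operator norm at most 1, and $g_i=\mathbb Eh_i-\sum_jJ_{ij}\mathbb E\,m(h_j)$. Therefore $\sum_i|g_i|^2\le(1+B)^2G$, and

$$
\mathbb EH=\tfrac12\sum_i\mathbb E\big[m(h_i)\cdot(h_i+g_i)\big]\le CG .
$$

It remains to prove that ${\rm Var}\,H\ge cG$. Consider the centered variable

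$$
F=\sum_ih_i\cdot(s_i-m(h_i))=2H-\sum_ig_i\cdot s_i-\sum_ih_i\cdot m(h_i).
$$

Each conditional law has density at least $e^{-2B}$ with respect to $\mu$, and the covariance of $\mu$ is a positive multiple of the identity. Thus

$$
{\rm Cov}(H,F)=\sum_i\mathbb E\,{\rm Var}\big(h_i\cdot s_i\mid s_j,\ j\ne i\big)\ge cG .
$$

Let $s^{(i)}$ be obtained from $s$ by resampling spin $i$ from its conditional law. Write $D_if=f(s)-f(s^{(i)})$. The pair $(s,s^{(i)})$ is exchangeable, and $F=\sum_i\mathbb E[D_iH\mid s]$. Hence

$$
\mathbb EF^2=\tfrac12\sum_i\mathbb E[D_iH\,D_iF].
$$

We have $|D_iH|\le2|h_i|$. The inequality $|h\cdot m(h)-h'\cdot m(h')|\le B(|h|+|h'|)|h-h'|$ gives

$$
|D_iF|\le4|h_i|+2|g_i|+2B\sum_jJ_{ij}\big(|h_j(s)|+|h_j(s^{(i)})|\big).
$$

Since $s^{(i)}$ has the same law as $s$ and $\|J\|\le1$, we get $\sum_i\mathbb E|D_iF|^2\le CG$. By Cauchy–Schwarz, $\mathbb EF^2\le CG$. A second application gives $(cG)^2\le CG\,{\rm Var}\,H$, as required. ∎

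### 4.2. Proof of Theorem 1

We return to the $N$ spins of (2). For $\beta\le1/2$, the theorem follows from Lemma 8 with $H=Q$. Assume then that $1/2<\beta\le B$ and $p>0$. Set

$$
q=-E,\qquad\ell=\log(N/p)\ge\log2 .
$$

We must show that $P_\beta(|Q-q|\le1)\ge e^{-C\ell}$. Since $p\le P_\beta(Q\le q)\le e^{\beta q}/Z(\beta)$, we have

$$
1\le Z(\beta)\le e^{\beta q+\ell},\qquad q\ge-2\ell. \tag{12}
$$

**Step 1: probability just above $q$.** Choose an integer $1\le r\le C\ell$ such that $C_1N^3e^{-r}\le p^2/4$. Let $k$ be the least integer with $\sqrt k\ge\sqrt{\beta q_+}+7\sqrt r$. Define $q'$ by $\sqrt{\beta q'}=\sqrt{\beta q_+}+11\sqrt r$. Then $k\ge49r$, $k\ge\beta q$ and $\beta q'\ge k+2$. Moreover, the window in Proposition 7 is contained in the event $\mathcal A=\{q\le Q\le q'\}$.

If $P_\beta(Q>q')\le p/2$, then $P_\beta(\mathcal A)\ge p/2$. Otherwise the left side of Proposition 7 is at least $p^2/2$, so $P_\beta(\mathcal A)\ge e^{-r}p^2/(4C_1N^3)$. In either case, using (12), there is a constant $C_2$ such that

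$$
P_\beta(\mathcal A)\ge e^{-C_2\ell},\qquad\Delta:=q'-q\le C_2\big(\sqrt{q_+\ell}+\ell\big). \tag{13}
$$

Let $K=\lceil2B\rceil$. Fix a constant $C_3\ge4(C_2+1)$ so large that $q>C_3\ell$ implies $\Delta\le q/(4K)$.

**Step 2: the case $q\le C_3\ell$.** By (12) and (13), the density $dP_\beta/dP_0=e^{\beta Q}/Z(\beta)$ is at most $e^{C\ell}$ on $\{Q\le q'\}$. Hence both $P_0(Q\le q)$ and $P_0(\mathcal A)$ are at least $e^{-C\ell}$. Lemma 8 at $t=0$ now gives $P_0(|Q-q|\le1)\ge e^{-C\ell}$. On this bin $dP_\beta/dP_0\ge e^{-B-\ell}$, again by (12). This settles the case.

**Step 3: conditioning when $q>C_3\ell$.** Partition the sites into $K$ classes so as to minimize the total coupling within classes, as in [27]. Moving a single site cannot reduce this total. Each site therefore has coupling at most $1/K$ to its own class.

For a class $T$, let $Q_T$ be the sum of the terms of $Q$ that involve a site of $T$. Let $Q^\times$ be the sum of the terms joining different classes. Then $\sum_TQ_T=Q+Q^\times$. Since $Z$ is nondecreasing in the couplings, $\int e^{-\beta Q^\times}dP_\beta\le1$. Thus

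$$
P_\beta(Q^\times\le-q/2)\le e^{-q/4}\le\tfrac12e^{-C_2\ell}.
$$

It follows that for some class $T$, the event $\mathcal A'=\mathcal A\cap\{Q_T\ge q/(2K)\}$ has probability at least $2\varepsilon$, where $\varepsilon=e^{-C_2\ell}/(4K)$.

Call a configuration $\eta$ of the spins outside $T$ *good* if $P_\beta(\mathcal A'\mid\eta)\ge\varepsilon$. Good configurations have probability at least $\varepsilon$. Fix one of them. Then $H=Q_T$ has the form (11), the conditional law of the spins in $T$ is $\pi_\beta$, and Lemma 8 applies for every $t\le B$.

The difference $Q-Q_T$ depends only on $\eta$. Put $y=q-(Q-Q_T)$. On $\mathcal A'$ we have $y\le H\le y+\Delta$ and $H\ge q/(2K)$. Therefore

$$
\pi_\beta(y\le H\le y+\Delta)\ge\varepsilon,\qquad y\ge\frac q{4K}. \tag{14}
$$

It now suffices to prove that $\pi_\beta(|H-y|\le1)\ge e^{-C\ell}$.

**Step 4: tilting to the level $y$.** Let $\psi(t)=\log\int e^{tH}d\mu^{\otimes T}$. Then $\psi'(0)=0$, and $\psi''\ge c\psi'$ on $[0,B]$ by Lemma 9.

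If $\psi'(\beta)\le y$, then (3), (14) and Lemma 8 give $\pi_\beta(|H-y|\le1)\ge\varepsilon/(9N^2)$, and we are done.

Otherwise there is $t\in(0,\beta)$ with $\psi'(t)=y$. By (3) and Lemma 8, $\pi_t(|H-y|\le1)\ge(3N)^{-3}$. Changing the measure back to $\pi_\beta$ gives

$$
\pi_\beta(|H-y|\le1)\ge\frac{e^{-B}}{(3N)^3}\exp\Big(-\int_t^\beta(\psi'(u)-y)\,du\Big). \tag{15}
$$

Let $t_1\in[t,\beta]$ be the point where $\psi'=y+2\Delta$, or let $t_1=\beta$ if there is no such point.

On $[t,t_1]$ we have $\psi''\ge cy$, so $t_1-t\le2\Delta/(cy)$. This interval contributes at most $4\Delta^2/(cy)$ to the integral in (15). By (13) and (14), this is at most $C\ell$.

On $(t_1,\beta]$ we have $\psi'-y\le2(\psi'-y-\Delta)$. Chernoff's bound and (14) give

$$
\varepsilon\le\pi_\beta(H\le y+\Delta)\le\exp\Big(-\int_{t_1}^\beta(\psi'(u)-y-\Delta)\,du\Big).
$$

This interval therefore contributes at most $2\log(1/\varepsilon)\le C\ell$. The right side of (15) is thus at least $e^{-C\ell}$, which completes the proof. ∎

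## 5. Examples

### 5.1. Curie–Weiss and Lattice Magnets

The magnet studied in [1] has $s_i=\cos\theta_i$ and $J_{ij}=1/N$. It has the form (2) once we drop the diagonal terms, whose sum is at most $1/2$, and rescale the energy if a field is present. Our results apply across its phase transition. They continue to apply when the complete graph is replaced by any couplings satisfying (2).

In particular, they apply to the Ising and XY models on a torus of side $L$ in any dimension. For the XY model in three dimensions, even the continuity of the transition is listed as open in [28]. Theorem 1 shows that the free energy barrier between two peaks of polynomial weight in its energy histogram is $O(\log L)$. This barrier is the usual numerical diagnostic of a first-order transition, where it is expected to grow like $L^{d-1}$ [7].

The Lee–Yang hypothesis cannot simply be dropped. Let each spin equal $0$ with probability $1-\kappa$, and $\pm1$ with probability $\kappa/2$ each, where $\kappa<1/3$. Take $J_{ij}=1/N$ and $b=0$. Stirling's formula gives, for small $x>0$,

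$$
\lim_{N\to\infty}\frac{S(-Nx)}N=-\frac x\kappa+\frac{1-3\kappa}{6\kappa^3}\,x^2+O(x^3).
$$

This limit is strictly convex near $0$, so $S_+-S$ is of order $N$ at some energies. For any system, every tempering mixture gives the bin at $E$ probability at most $e^{S(E)-S_+(E)+B}$. These energies are therefore exponentially rare for all choices of temperature weights.

### 5.2. The Density of States of the Ising Model

A canonical sampler yields the density of states only at energies that are sufficiently likely at some temperature; see [29]. Theorem 2 supplies this condition.

We use two known algorithms for the zero-field Ising model with arbitrary nonnegative couplings. The first is a fully polynomial randomized approximation scheme (FPRAS) for $Z(\beta)$ [17]. The second samples $P_\beta$ to total variation error $\delta$ in time polynomial in $N$ and $1/\delta$ [30].

**Corollary 10.** *Fix $\epsilon>0$. Consider graphs on $N$ vertices with nonnegative rational edge weights and weighted degrees at most 1, together with a threshold $x\ge\epsilon N$. There is an FPRAS for the number of vertex subsets whose edge boundary has weight at most $x$. These subsets can also be sampled almost uniformly in polynomial time.*

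*Proof.* Identify subsets with Ising configurations. Then $V$ equals $V_{\min}$ plus twice the boundary weight, so we must count $\{V\le E\}$ with $E=V_{\min}+2x$. We may assume that $N\ge1/\epsilon$ and $E\le N$. Take $\beta_{\min}=0$ and $B=1/\epsilon$.

Jensen's inequality gives $\log Z(B)\le-BU(B)$, while $Z(B)\ge2^{-N}e^{-BV_{\min}}$. Hence $U(B)\le V_{\min}+\epsilon N\le E-1$.

Draw a configuration from $P_\beta$, and accept it with probability $e^{\beta(V-E)}\mathbf 1_{V\le E}$. Accepted configurations are uniform on $\{V\le E\}$. The acceptance probability is

$$
a(\beta)=\frac{e^{-\beta E}P_0(V\le E)}{Z(\beta)}. \tag{16}
$$

If $E\le1$, choose $\beta\in[0,B]$ with $U(\beta)=E-1$. Theorem 2 then gives $a(\beta)\ge N^{-C}$. If $E>1$, then $a(0)\ge1/(3N)$ by (3).

Since $|(\log a)'|\le2N$, some point of a grid of mesh $1/N$ in $[0,B]$ also has $a\ge N^{-C}$. We find such a point by approximately minimizing $e^{\beta E}Z(\beta)$ over the grid. Polynomially many samples at this point produce an accepted configuration and an estimate of $a(\beta)$ to any prescribed relative accuracy. Equation (16) then gives the count $2^NP_0(V\le E)$. ∎

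For a regular graph of any degree, this counts the cuts containing at most a fixed positive fraction of the edges. By contrast, fixing the magnetization of a bounded-degree Ising ferromagnet can make approximate counting NP-hard [31].

## 6. Concluding remarks

For scalar and planar Lee–Yang ferromagnets with bounded interaction per site, over a fixed temperature range, the duality proposed in [1] holds at finite size up to polynomial factors. The weights $1/Z(\beta)$ are also optimal in a stronger sense than was argued there. With Metropolis or overdamped Langevin dynamics, no admissible energy-dependent thermostat improves on their asymptotic variance by more than a polynomial factor. The hypothesis can be checked on one spin, without any knowledge of the phase diagram.

These results compare ensembles with exact weights. They do not address the cost of learning the weights. Nor do they assert that local dynamics mixes rapidly, since bottlenecks in variables other than the energy may slow down all the methods compared. The exponent $C$ depends on $\beta_{\max}$ and has not been optimized. We do not know whether Theorem 2 holds with a constant that is uniform down to zero temperature. Finally, the dimer construction stops at two components, because $z\cdot z$ is not a product of two linear forms in higher dimension. The Heisenberg model would need a different argument.
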